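# Paying Only for Disagreement: Near-Optimal Communication for Distributed Ensemble Clustering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In distributed ensemble clustering, each of $m$ networked nodes partitions the same $N$ objects into at most $k$ clusters. A sink seeks a partition minimizing the average misclassification distance to these inputs. Ding, Su and Xu gave a 6-approximation for a fractional relaxation using $\tilde O(kNm)$ bits.

Assuming a known network and shared randomness, we solve the integral problem within a factor $1+\epsilon$, with probability $0.9$, using
$$O_\epsilon\Big(r\,(d+1)\log\frac{Nk}{d+1}\Big)$$
expected bits. Here $d$ is the average distance from the sink's clustering to the inputs, and $r$ is the hop radius around the sink containing all but an $\epsilon/8$ fraction of the nodes. This is the cost of fetching one clustering at distance $d$ from the sink's own.

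The bound holds for every $k\le N$, and the output may have $O(k/\epsilon^2)$ clusters. Restricting the output to $k$ clusters adds $O_\epsilon(rk^2\log^2k\log N)$ bits. For small $\epsilon$, large $N$ and $1\le d\le N/4$, we prove a matching lower bound on networks such as stars, chains, grids and complete binary trees, and a nearly matching one on every network with at least $10/\epsilon$ nodes (for $d\ge6$). Our constants are exponential in $\mathrm{poly}(1/\epsilon)$, and the sink may use exponential time.

**Keywords:** Ensemble Clustering; Median Partition; Communication Complexity; Local Algorithms

## 1. INTRODUCTION

Sensors that observe the same objects will cluster them differently, and combining their opinions can correct individual mistakes. Radio transmission is expensive, however. Ding, Su and Xu [8] therefore posed *distributed ensemble clustering*: find a good consensus of the clusterings stored in a network while sending few bits.

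Their protocol approximates a fractional relaxation within a factor of about 6. Even after dimension reduction, it sends $O(kNm\log m)$ bits. Copying the clustering of one random node is much cheaper and gives ratio 2 in expectation, but it corrects no mistakes. This leaves a basic question: *how much more does a near-optimal consensus cost than a single opinion?* We show that the answer is a factor depending only on the accuracy, provided that the consensus may use more clusters than the inputs or that $k$ is not too large.

**Related work.** Ding and Liu [7] gave a coreset of $\tilde O(k/\epsilon^4)$ input clusterings for the relaxation. Shipping it costs $\tilde O_\epsilon(kN)$ bits per hop. For the different, pair-counting distance, Azgor et al. [2] showed that $O(1/\epsilon^2)$ sampled inputs suffice. Their argument uses the fact that this objective is a sum over pairs, whereas ours contains an optimal matching for every input. Distributed $k$-means and $k$-median, in which the nodes hold different points, are studied in [3, 5].

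We use several known ideas:

- generating candidates from a small sample, as in constrained clustering [9] and Wasserstein barycenters [13];
- reconciling nearby strings by hashing [12];
- approximating matchings locally [11], here by price adjustment [6] with averaged iterates [10];
- proving network lower bounds by summing over cuts [4].

**Our contributions.** Let $r(\beta)$ be the radius around the sink containing all but a $\beta$ fraction of the nodes, and let $V(d)=(d+1)\log\frac{4Nk}{d+1}$.

**(1).** For every $k$, we obtain a $(1+\epsilon)$-approximation with $O(k/\epsilon^2)$ clusters using $O_\epsilon(r(\epsilon/8)V(d))$ expected bits (Theorem 1). The protocol need not know $d$. Its cost depends on $m$ only through the radius, is $O_\epsilon(N\log k)$ per hop in the worst case, and is sublinear in $N$ when the nodes mostly agree.

**(2).** For outputs with at most $k$ clusters, we obtain the same bound plus $O_\epsilon(k^2\log^2k\log N)$ bits per hop (Theorem 2).

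**(3).** For small $\epsilon$, large $N$ and $1\le d\le N/4$, every network requires $\Omega(r(2/3)V(d))$ bits. If $m\ge10/\epsilon$ and $d\ge6$, it also requires $\Omega_\epsilon(r(8\epsilon)\,d\log\min(k,d))$ bits (Theorem 3).

To our knowledge, no earlier protocol achieves ratio $1+\epsilon$ with communication near-linear in $N$ for all $k$, or with communication that adapts to $d$. The main new tool is a *probe* of $O_\epsilon(\log N)$ bits that estimates the relative costs of exponentially many candidate clusterings at once.

## 2. PRELIMINARIES

Let $\mathcal A$ be a set of $N$ objects. A clustering is a partition of $\mathcal A$, and $C(a)$ is the cluster of $C$ containing $a$. Logarithms are base 2, and $0<\epsilon\le1$.

Let $\nu(C,P)$ be the maximum weight of a matching between the clusters of $C$ and $P$, where $(S,Q)$ has weight $|S\cap Q|$. The *misclassification distance* is $\delta(C,P)=N-\nu(C,P)$, which is half the distance $\Delta$ of [8]. It is a metric. Given any labeling of the clusters of $C$, it equals the least Hamming distance $\mathrm{Ham}$ to a labeling of $P$. If both have at most $k$ clusters, labels in $[k]$ suffice.

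**Definition 1 (Ensemble Clustering).** *Given clusterings $P_1,\dots,P_m$, each with at most $k$ clusters, where $2\le k\le N$, let*
$$F(C)=\frac1m\sum_{j=1}^m\delta(C,P_j).$$
*We write $\mathrm{opt}$ for the minimum of $F$, and $\mathrm{opt}_k\ge\mathrm{opt}$ for its minimum over clusterings with at most $k$ clusters.*

### 2.1 System Overview

Node $j$ of a connected graph holds $P_j$, and node 1 is the sink. All nodes know the graph and $N,k,\epsilon$, and they share a random string. Each node runs a sequential program that may write a bit on an incident edge or wait for the next bit on an incident edge of its choice. Thus silence and timing convey nothing. The *communication* is the total number of bits written before the sink gives its output.

**Definition 2 (Disagreement and Radius).** *The disagreement of an instance is $d=F(P_1)$. The radius $r(\beta)$ is the least integer $r\ge0$ such that at most $\beta m$ nodes are more than $r$ hops from the sink.*

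The function $V$ is increasing and concave on $[0,2N]$. For $0\le x\le N$, it satisfies
$$\min(k,x+1)\log N\le V(x)=O(N\log k).$$

**Lemma 1.** *Let $J$ be the set of nodes within $r(\epsilon/8)$ hops of the sink. A $(1+\epsilon/2)$-approximation for the inputs in $J$ is a $(1+\epsilon)$-approximation for all inputs, with respect to either benchmark. The disagreement of $J$ is at most $2d$.*

*Proof.* Let $F_J$ be the average over $J$, so that $F_J\le\frac87F$. Let $C$ be the approximation and $C^*$ the optimum for all inputs. Then
$$\delta(C,C^*)\le F_J(C)+F_J(C^*)\le3F(C^*).$$
Replacing $C^*$ by $C$ multiplies the contribution of $J$ by at most $1+\epsilon/2$. It adds at most $\frac\epsilon8\delta(C,C^*)$ to the contribution of the other nodes. □

Our protocols consist of conversations between the sink and a sequence of nodes of $J$ chosen by the shared string. Messages are self-delimiting and follow a breadth-first tree, so relays need no addresses. Until Section 5, we therefore assume that $J$ contains all nodes, and we count bits per hop.

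**Lemma 2.** *Let $\lambda\ge1$ be an integer and $\delta_j=\delta(P_1,P_j)$. The sink can fetch $P_j$ using $O(\lambda V(\delta_j))$ bits, with error probability at most $2^{-\lambda}$. Even after an error, the result has at most $k$ clusters and lies within $2\delta_j+1$ of $P_1$.*

*Proof.* For $0<\rho\le N$, the number of clusterings with at most $k$ clusters within distance $\rho$ of a given such clustering is at most
$$\sum_{i\le\rho}\binom Ni k^i\le(eNk/\rho)^\rho.\tag{1}$$
In particular, it is at most $2^{V(\rho)}$ for $1\le\rho\le2N$.

For $\rho=1,2,4,\dots$, the node sends a fresh random linear hash of a canonical encoding of $P_j$, of length $\lceil V(\rho)\rceil+\rho+\lambda$. The sink stops when some clustering with at most $k$ clusters within $\rho$ of $P_1$ has this hash. It stops no later than the first $\rho\ge\delta_j$. The error probability is at most $\sum_\rho2^{-\rho-\lambda}\le2^{-\lambda}$, and the lengths sum to $O(\lambda V(\delta_j))$. □

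**Main challenges.** A few inputs suffice to generate a good consensus by voting, but we do not know how to align their labels. There are exponentially many alignments, and a union bound over them calls for at least about $k$ further nodes. If each of these reports on all its clusters, the cost is of order $k^2$, which can far exceed $N\log k$. Each node must therefore reveal only a constant number of clusters, and these must serve all alignments. Moreover, the error must be small relative to $\mathrm{opt}$, which can be much smaller than $N$.

## 3. A LOCAL FORMULATION FOR ENSEMBLE CLUSTERING

Let $C^*$ be optimal for either benchmark, with labeling $c^*$. Label each $P_j$ so that its Hamming distance to $c^*$ is $\delta(C^*,P_j)$, using labels in $[k]$ for the benchmark $\mathrm{opt}_k$. Let $\ell_0,\ell_1,\dots$ be these labelings for independent uniformly random inputs. By the triangle inequality, $\mathbb E\,\mathrm{Ham}(\ell_s,\ell_{s'})\le2F(C^*)$.

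**Lemma 3.** *Let $c(a)$ be the most frequent of $\ell_1(a),\dots,\ell_t(a)$, with ties going to the earliest vote. Then $\mathbb E\,\mathrm{Ham}(c,\ell_0)\le(1+16/\sqrt t)F(C^*)$.*

*Proof.* Fix $a$. Let $p_l=\Pr[\ell_0(a)=l]$, let $\hat p_l$ be the empirical frequency of $l$, and put $q=1-\max_lp_l$. We show that $\mathbb E[1-p_{c(a)}]\le q+16q/\sqrt t$.

If $q\ge1/4$, the excess over $q$ is at most $2\mathbb E\max_l|\hat p_l-p_l|\le2/\sqrt t\le8q/\sqrt t$. If $q<1/4$, the most likely label loses only when its frequency is at most $1/2$. By Chebyshev's inequality, this has probability at most $16q/t$. Now sum over $a$, using $q\le1-p_{c^*(a)}$. □

**Candidates.** Fix $t\ge2$, $u=t+t^3$ and $\tau=t^{-3}$. Suppose the sink has fetched $u$ independent uniformly random inputs. Call the first $t$ of them *voters*. Clusters of different voters are regarded as distinct even if they are equal as sets.

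Two nonempty sets are *close* if $|Q\cap Q'|\ge\tau\max(|Q|,|Q'|)$. A set is close to at most $1/\tau$ clusters of any clustering. Since $\max(|Q|,|Q'|)\le|Q\cap Q'|+|Q\triangle Q'|$, we also have
$$|Q\cap Q'|\le2\tau|Q\triangle Q'|\quad\text{whenever $Q,Q'$ are not close.}\tag{2}$$

Let $\Gamma$ be the graph on the voter clusters in which two are adjacent if some fetched cluster is close to both. Its degree is at most $\Lambda=ut/\tau^2$.

**Definition 3 (Candidates).** *A committee is a connected set of at most $t$ vertices of $\Gamma$. A plan is a partition of the vertices into committees. Given a plan, each object casts $t$ votes, one for the committee of each voter cluster containing it. It joins the committee with the most votes, with ties going to the earliest vote. The resulting clustering is a candidate, and $\mathcal H$ is the set of candidates.*

Every candidate has at most $tk$ clusters.

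**Lemma 4.** $\mathbb E\min_{C\in\mathcal H}F(C)\le(1+30/\sqrt t)\,\mathrm{opt}$.

*Proof.* Use the labelings above for the benchmark $\mathrm{opt}$. Here $\ell_1,\dots,\ell_u$ are the fetched inputs and $\ell_0$ is a fresh one. Write $Q_{s,l}=\ell_s^{-1}(l)$. Join two voter clusters of label $l$ if some fetched cluster *of label $l$* is close to both. The components form a plan, and we let $C$ be its candidate. Close voter clusters of the same label lie in the same committee.

Call an object *damaged* if it lies in two voter clusters that have the same label and are not close. We have $\sum_l|Q_{s,l}\triangle Q_{s',l}|=2\,\mathrm{Ham}(\ell_s,\ell_{s'})$. Hence, by (2), the expected number of damaged objects is at most $\binom t2\,8\tau\,\mathrm{opt}\le4\,\mathrm{opt}/t$. For an undamaged object $a$, votes for committees coincide with votes for labels, so $a$ joins a committee of label $c(a)$.

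Match each $Q_{0,l}$ to a committee of label $l$ containing a cluster close to it, if one exists. An object $a$ with $\ell_0(a)=l$ can be missed by this matching only in the following cases.

1. We have $c(a)\ne l$. Lemma 3 bounds the expected number of such objects.
2. The object $a$ is damaged.
3. For some $s\le t$, we have $a\in Q_{s,l}$ and $Q_{s,l}$ is not close to $Q_{0,l}$. By (2), the expected number of such objects is at most $8t\tau\,\mathrm{opt}$.
4. None of the above holds. Then the committee of $a$ contains a cluster close to $Q_{0,l}$, but another committee was chosen. So $Q_{0,l}$ is close to members of two committees of label $l$, and we say that it *bridges*.

In case 4, $a$ lies in $W_l=\bigcup_{s\le t}Q_{s,l}\setminus\bigcap_{s\le t}Q_{s,l}$. Indeed, an undamaged object in the intersection would force a single committee of label $l$. Every object of $W_l$ lies in $Q_{s,l}\triangle(c^*)^{-1}(l)$ for some $s\le t$, so $\mathbb E\sum_l|W_l|\le2t\,\mathrm{opt}$.

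Condition on the voters, which determine $W_l$. The $t^3+1$ sets $Q_{s,l}$ with $s=0$ or $t<s\le u$ are exchangeable. Call one *essential* if it is close to two voter clusters of label $l$ that are not connected using the voters and the other $t^3$ sets as witnesses. When the sets are inserted one at a time, each essential set reduces the number of components. So at most $t-1$ are essential, and $Q_{0,l}$ bridges with conditional probability at most $t^{-2}$. Case 4 therefore contributes at most $2\,\mathrm{opt}/t$.

Adding the four cases gives $\mathbb EF(C)\le(1+16/\sqrt t+4/t+8/t^2+2/t)\,\mathrm{opt}$. □

The next lemma holds for any fetched clusterings with at most $k$ clusters. Let $R$ be the first of them, and let $D$ be the sum of their distances to $R$.

**Lemma 5.** *The sink can compute a set $B\subseteq\mathcal A$ of size $b\le(1+u/\tau)D$ and a family of nonempty sets, called territories, such that:*

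*(i) Every candidate induces the same partition as $R$ on $\mathcal A\setminus B$.*

*(ii) Every object lies in at most $L=2t(\Lambda+1)^{2t}$ territories.*

*(iii) For every candidate $C$, each $S\in C$ can be assigned a territory $U_S\supseteq S$ so that $\sum_S|U_S\setminus S|\le tb$.*

*(iv) $\log|\mathcal H|\le t\min(k,2D)\log(\Lambda+1)$.*

*Proof.* In this proof, label each fetched clustering by aligning it optimally with $R$. Let $B_0$ be the set of objects whose $u$ labels are not all equal, so that $|B_0|\le D$. Call a fetched cluster *noisy* if at least a $\tau$ fraction of it lies in $B_0$. Let $B$ be the union of $B_0$ and all noisy clusters. The bound on $b$ follows.

(i) Let $a\notin B$ have label $l$. Every fetched cluster of label $l$ contains $a$, so none is noisy. Such a cluster meets a cluster of another label only inside $B_0$, and hence is not close to it. Thus $a$ votes only for committees consisting entirely of clusters of label $l$. Objects outside $B$ with different labels therefore join different committees. Those with the same label cast identical votes.

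(ii) For a committee $K$, let $U(K)$ be the union of its members. The territories are the nonempty sets of the form $U(K)$ or $U(K)\cap B$. An object lies in $t$ voter clusters. A committee containing a given vertex is the vertex set of a walk of length at most $2t$ from that vertex. This gives the bound $L$.

(iii) Fix a plan producing $C$, and let $S$ consist of the objects joining $K$. If $S\subseteq B$, put $U_S=U(K)\cap B$. Otherwise put $U_S=U(K)$; the proof of (i) then gives $U(K)\setminus B\subseteq S$. In both cases $U_S\setminus S\subseteq B$. Each object lies in $U(K)$ for at most $t$ committees of the plan, and (iii) follows.

(iv) Call a label *clean* if its $u$ clusters are equal. Their common set is disjoint from all other fetched clusters and is a cluster of every candidate. Each disagreement with $R$ involves two labels, so at most $2D$ labels are not clean. A candidate is determined by the committees of the at most $t\min(k,2D)$ voter clusters with these labels. A rooted spanning forest specifies those committees, with at most $\Lambda+1$ choices per vertex. □

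We fix one assignment of territories for each candidate. Note that (i) implies $\delta(C,R)\le b$.

## 4. THE ALGORITHM

### 4.1 A Local Matching

A *fractional matching* is a nonnegative function $x$ on edges whose sum at each vertex is at most 1. In a bipartite graph with weights $w$, its weight $\langle x,w\rangle$ is at most the maximum matching weight $\nu(w)$. The following lemma is standard in spirit; see the Appendix for a proof.

**Lemma 6.** *Consider a weighted bipartite graph in which each right vertex $Q$ has a size $|Q|>0$, degree at most $n$, and incident weights in $[0,|Q|]$. Put $T=4n^3$. There is a deterministic rule giving a fractional matching of weight at least $\nu(w)-n^{-1/2}\sum_Q|Q|$. Its values at a left vertex depend only on the graph within distance $2T$ of that vertex.*

Fix a candidate $C$, an input $P$ and $\theta\in[0,1]$. Give an object weight $\theta$ if it lies in $B$, and weight 1 otherwise. For $S\in C$ and $Q\in P$, let $w_\theta(S,Q)$ be the total weight of $S\cap Q$.

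Every territory and every cluster of $P$ independently draws two lists of uniformly random members, with replacement: a *short list* of length $n_0\ge1$ and a *long list* of length $n\ge n_0$. These lists do not depend on $C$. We build a fractional matching $x^\theta$ in two steps.

1. **Lock** the pair $(S,Q)$ if the short lists of $U_S$ and $Q$ both lie in $(S\cap Q)\setminus B$. Locked pairs form a matching. Set $x^\theta=1$ on them.
2. Define $\tilde w(S,Q)$ as $|Q|/n$ times the total weight of the entries of $Q$'s long list that lie in $S$. Form a graph $G$ on the unlocked clusters, joining $S$ and $Q$ if the long list of $Q$ meets $S$ and the long list of $U_S$ meets $Q$. Apply Lemma 6 to $G$ with weights $\tilde w$.

**Lemma 7.** *Let $Z=2\delta(C,P)+(t+2)b$ and $\eta=6(2/3)^{n_0}+8n_0/\sqrt n$. Then*
$$\mathbb E\langle x^\theta,w_\theta\rangle\ge\nu(w_\theta)-\eta Z.$$

The error is proportional to the disagreement $Z$ rather than to $N$.

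*Proof.* Write $w=w_\theta$. Give $S$ mass $|U_S|$ and $Q$ mass $|Q|$. For a pair $e=(S,Q)$, put
$$c_e=|(S\cap Q)\setminus B|,\qquad z_e=|U_S|+|Q|,\qquad s_e=z_e-2c_e\ge0.$$
The pair is locked with probability $\lambda_e=(c_e^2/(|U_S||Q|))^{n_0}$.

Let $M_0$ be a matching attaining $\nu(C,P)$. Then $\sum_{e\in M_0}c_e\ge N-\delta(C,P)-b$, and by Lemma 5(iii) the total mass is at most $2N+tb$. Therefore
$$\sum_{e\in M_0}s_e+(\text{mass not covered by }M_0)\le Z.\tag{3}$$

*Little mass stays unlocked.* Since $|U_S||Q|\le z_e^2/4$, we have
$$\lambda_e\ge(1-s_e/z_e)^{2n_0}\ge1-2n_0s_e/z_e.$$
By (3), the unlocked mass $W$ satisfies $\mathbb EW\le2n_0Z$.

*Locking loses little.* Force the locked pairs into an optimal matching for $w$. Inserting a new pair $e$ gains at least $c_e$. It removes edges of total weight at most $(|S|-c_e)+(|Q|-c_e)\le s_e$. So the expected loss is at most $\sum_{e:s_e>c_e}\lambda_es_e$.

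For a pair in this sum, put $\mu=\max(|U_S|,|Q|)$. Then $c_e<2\mu/3$ and $s_e\le2\mu$, so
$$\lambda_es_e\le2\mu(c_e/\mu)^{n_0}\le3(2/3)^{n_0}c_e.$$
The values $c_e$ outside $M_0$ sum to at most $\delta(C,P)\le Z$. Those in $M_0$ with $c_e<s_e$ sum to at most $Z$, by (3). The expected loss is thus at most $6(2/3)^{n_0}Z$.

*Step 2 loses little.* Condition on the short lists, and let $M_1$ be an optimal matching for $w$ on the unlocked clusters. Put $\xi_Q=\max_S|\tilde w(S,Q)-w(S,Q)|$. Since $\tilde w$ is unbiased,
$$\mathbb E\xi_Q\le\Big(\sum_S\mathrm{Var}\,\tilde w(S,Q)\Big)^{1/2}\le|Q|/\sqrt n.$$

Delete from $M_1$ each pair for which the long list of $U_S$ misses $Q$. With $y=|S\cap Q|/|U_S|$, the expected weight deleted at $S$ is at most $|U_S|\,y(1-y)^n\le|U_S|/n$. Each remaining pair is an edge of $G$ or has $\tilde w=0$.

Passing from $w$ to $\tilde w$, and back again after applying Lemma 6, loses at most $2\sum\xi_Q$, summed over unlocked $Q$. Lemma 6 itself loses at most $W/\sqrt n$. The conditional expected loss is therefore at most $4W/\sqrt n$, whose expectation is at most $8n_0Z/\sqrt n$. □

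### 4.2 One Probe for All Candidates

Assume $b\ge1$. Given an integer $h\ge2$, choose $n_0=O(\log h)$ and $n=\mathrm{poly}(h)$ so that $\eta\le h^{-2}$.

A *probe* of a node holding $P$ draws fresh lists, a uniform object $a_0\in B$, and a uniform $\theta\in\{1/h,2/h,\dots,1\}$. It assigns to each candidate the score
$$Y(C)=b\cdot x^\theta\big(C(a_0),P(a_0)\big)\in[0,b].$$

**Lemma 8.** *There is a number $\kappa(P)$, independent of $C$, such that every candidate satisfies*
$$\big|\mathbb EY(C)-\kappa(P)+\delta(C,P)\big|\le\frac{2\delta(R,P)+(t+5)b}{h}.$$

*Proof.* Let $\phi(\theta)=\nu(w_\theta)$. Then $\phi(1)=N-\delta(C,P)$, and $\phi(0)$ is independent of $C$ by Lemma 5(i). Put $\kappa(P)=N-\phi(0)$ and
$$g(\theta)=\mathbb E\sum_{a\in B}x^\theta(C(a),P(a))\in[0,b].$$
The matching $x^\theta$ is also feasible for the weights $w_{\theta'}$. So Lemma 7 gives
$$\phi(\theta')\ge\phi(\theta)-\eta Z+(\theta'-\theta)g(\theta).$$
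Apply this with $\theta'=\theta\pm1/h$ and telescope:
$$\frac1h\sum_{i=0}^{h-1}g(i/h)-h\eta Z\ \le\ \phi(1)-\phi(0)\ \le\ \frac1h\sum_{i=1}^{h}g(i/h)+h\eta Z.$$
The average on the right is $\mathbb EY(C)$, and the two averages differ by at most $b/h$. The error is thus at most $(Z+b)/h$. Finally, use $\delta(C,P)\le\delta(R,P)+b$. □

**Lemma 9.** *The sink can compute the scores of all candidates in one probe using $2^{\mathrm{poly}(t,h)}\log N$ bits.*

*Proof.* The sink draws the lists of the territories, and the node draws those of its clusters. When *queried* about an object $a$, the node returns the least element, the size and the two lists of $P(a)$. A query and its answer take $O(n\log N)$ bits.

Let $O_0=\{a_0\}$. Obtain $O_{i+1}$ from $O_i$ by adding, for each $a\in O_i$, the entries of the lists of $P(a)$ and of *every* territory containing $a$. The sink queries all of $O_{3T}$. By Lemma 5(ii), this set has size at most $(1+2n(L+1))^{3T}$.

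Fix any candidate $C$. Say that a cluster of $C$ or $P$ is *reached by step $i$* if it meets $O_i$. Its lists then lie in $O_{i+1}$; for $S\in C$, we mean the lists of $U_S\supseteq S$. A lock partner or a neighbor in $G$ contains an entry of those lists, so it is reached by step $i+1$.

For two clusters reached by step $i$, the answers on $O_{i+1}$ determine the lock test, the two list tests of Step 2, and $\tilde w$. Hence the answers on $O_{2T+3}\subseteq O_{3T}$ determine whether $C(a_0)$ is locked, and to which cluster. If it is unlocked, they determine $G$ within distance $2T$ of it. By Lemma 6, they determine $Y(C)$. □

### 4.3 The Protocol

> **Algorithm 1**
>
> 1. Fetch $u$ independent uniformly random inputs using Lemma 2, with $\lambda=\lceil\log(20u)\rceil$.
> 2. Compute $R$, $D$, $\mathcal H$, $B$ and the territories. If $D=0$, output $R$.
> 3. Probe $M=\lceil h^2\ln(2|\mathcal H|)\rceil$ independent uniformly random nodes.
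> 4. Output a candidate $\hat C$ with the largest average score.

**Theorem 1.** *For every connected network, every $2\le k\le N$ and every $0<\epsilon\le1$, Algorithm 1 with suitable $t,h$ outputs a clustering $\hat C$ with $O(k/\epsilon^2)$ clusters such that $F(\hat C)\le(1+\epsilon)\,\mathrm{opt}$ with probability at least $0.9$. Its expected communication is at most*
$$r(\epsilon/8)\Big[\mathrm{poly}(1/\epsilon)\,V(d)+2^{\mathrm{poly}(1/\epsilon)}\min(k,d+1)\log N\Big]=O_\epsilon\big(r(\epsilon/8)V(d)\big).$$

*Proof.* *Accuracy.* With probability at least $0.95$, the run agrees with an ideal run in which every fetch is correct. We analyze the ideal run.

Condition on Step 1. If $D=0$, then $\mathcal H=\{R\}$. Otherwise, Hoeffding's lemma shows that the expected maximum deviation of an average score from its mean is at most $b\sqrt{\ln(2|\mathcal H|)/(2M)}\le b/h$. Averaging Lemma 8 over the nodes gives, in both cases,
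$$\mathbb E[F(\hat C)\mid\text{Step 1}]\le\min_{C\in\mathcal H}F(C)+\frac{4F(R)+2(t+6)b}{h}.$$
Now $\mathbb EF(R)\le2\,\mathrm{opt}$ and $\mathbb ED\le2u\,\mathrm{opt}$, so $\mathbb Eb\le\mathrm{poly}(t)\,\mathrm{opt}$. By Lemma 4, we can choose $t=\Theta(\epsilon^{-2})$ and $h=\mathrm{poly}(1/\epsilon)$ so that $\mathbb E[F(\hat C)-\mathrm{opt}]\le(\epsilon/20)\,\mathrm{opt}$. By Markov's inequality, the ideal run fails with probability at most $0.05$.

*Communication.* By Lemma 2 and the concavity of $V$, Step 1 costs $O(u\lambda V(d))$ expected bits per hop. Even if some fetches are wrong, Lemma 2 gives $\mathbb ED\le2u(2d+1)$. By Lemma 5(iv), the expected number of probes is at most $\mathrm{poly}(1/\epsilon)\min(k,d+1)$. Lemma 9 bounds the cost of each.

Finally, apply Lemma 1, running the protocol with $\epsilon/2$ in place of $\epsilon$. □

**Remark 1.** For fixed $\epsilon$, nodes other than the sink need only polynomial time. The sink searches exhaustively, both in Lemma 2 and over the plans. If Step 1 sends clusterings verbatim, the communication is $O_\epsilon(r(\epsilon/8)N\log k)$, and the sink's computation takes time $2^{O_\epsilon(k)}\mathrm{poly}(N)$.

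### 4.4 Restricting the Output to $k$ Clusters

A limit of $k$ clusters can force the consensus to merge unrelated groups, which destroys the locality used above. In this case we replace probes by the random projections of [8].

**Theorem 2.** *In the setting of Theorem 1, there is a protocol that outputs a clustering with at most $k$ clusters and, with probability at least $0.9$, cost at most $(1+\epsilon)\,\mathrm{opt}_k$. Its expected communication is at most*
$$r(\epsilon/8)\,\mathrm{poly}(1/\epsilon)\big[V(d)+k^2\log^2k\log N\big].$$

*Proof.* Fetch $t$ voters, with total error probability at most $0.01$, and call the first $R$. Let $\mathcal H_k$ contain the plurality clusterings for all ways of labeling the voters by $[k]$. Then $|\mathcal H_k|\le(k!)^t$, and Lemma 3 gives $\mathbb E\min_{\mathcal H_k}F\le(1+16/\sqrt t)\,\mathrm{opt}_k$.

Pad all clusterings to $k$ clusters with empty sets. Then $2\delta(C,P)$ is the minimum cost of a perfect matching between their indicator vectors, under squared Euclidean distance [8].

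We use the following bound of Achlioptas [1]. If $\Pi$ is a $p\times N$ matrix of independent random signs, $v$ is fixed and $0<\gamma<1$, then $\|\Pi v\|^2/p$ lies in $(1\pm\gamma)\|v\|^2$ except with probability $2e^{-p\gamma^2/12}$.

Take $p=O(\gamma^{-2}\log(k/\gamma))$. A random node sends the projections of its $k$ vectors under a fresh shared matrix, using $O(kp\log N)$ bits. For each fixed $C$, the sink then estimates both $\delta(C,P)$ and $\delta(R,P)$ within factors $1\pm\gamma$, except with probability $\gamma$.

Let $Y(C)$ be the difference of these estimates, clipped to $[-\delta(C,R),\delta(C,R)]$. This interval contains the true difference, and $\delta(C,R)\le F(C)+F(R)$. Hence $\mathbb EY(C)$ is within $3\gamma(F(C)+F(R))$ of $F(C)-F(R)$.

Average $O(\gamma^{-2}tk\log k)$ independent repetitions. By Hoeffding's inequality, with probability $0.99$ every candidate's average is within $\gamma\delta(C,R)$ of its mean. The candidate $\hat C$ with the least average then satisfies
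$$(1-4\gamma)F(\hat C)\le(1+4\gamma)\min_{\mathcal H_k}F+8\gamma F(R).$$
Apply Markov's inequality to $\min_{\mathcal H_k}F-\mathrm{opt}_k\ge0$ and to $F(R)$, whose mean is at most $2\,\mathrm{opt}_k$. Taking $t=\Theta(\epsilon^{-2})$ and $\gamma=\Theta(\epsilon)$ and applying Lemmas 1 and 2 completes the proof. □

The bound is $O_\epsilon(r(\epsilon/8)V(d))$ whenever $k$ is constant or $d\ge k^2\log^2k\log N$.

## 5. LOWER BOUNDS

Call an output *acceptable* if its cost is at most $(1+\epsilon)\,\mathrm{opt}_k$. We allow it any number of clusters, so the following bounds apply to both versions of the problem.

**Theorem 3.** *There is a constant $\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$, $N\ge128$ and $2\le k\le N$, and let $1\le d\le N/4$ be an integer. Fix any connected network. Suppose a protocol gives an acceptable output with probability at least $2/3$ on every instance of disagreement at most $d$. Then its maximum expected communication over these instances is*

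*(a) $\Omega(r(2/3)V(d))$;*

*(b) $\Omega_\epsilon(r(8\epsilon)\,d\log\min(k,d))$, provided that $m\ge10/\epsilon$ and $d\ge6$.*

Before proving Theorem 3, we record a cut argument.

**Lemma 10.** *Consider a random instance in which all nodes fewer than $r$ hops from the sink have fixed inputs. Suppose every fixed output is acceptable with probability at most $2^{-K}$, where $K\ge1$. A protocol succeeding with probability at least $2/3$ uses at least $rK/12$ expected bits.*

*Proof.* Fix $1\le\rho\le r$ and all coins. Simulate the nodes fewer than $\rho$ hops from the sink on demand, starting with the sink. When a node waits for another simulated node, run that node until it writes the bit. When it waits on an edge from layer $\rho$, read the bit. This gives a binary decision tree for the output, whose depth on each instance is at most the communication between layers $\rho-1$ and $\rho$.

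At most $2^{K-1}$ leaves have depth at most $K-1$, so success at such a leaf has probability at most $1/2$. Averaging over the coins, the depth exceeds $K-1$, and is thus at least $K/2$, with probability at least $1/6$. Sum over the $r$ disjoint cuts. □

*Proof (of Theorem 3).* If $r(\beta)\ge1$, more than $\beta m$ nodes are at least $r(\beta)$ hops from the sink. Call these nodes *far*. If $r(\beta)=0$, there is nothing to prove.

**(a)** Take $\beta=2/3$ and $k'=\min(k,\lfloor N/2\rfloor)$. Let $X_0$ consist of $k'-1$ singletons and one large cluster with a distinguished object. Obtain $X$ by moving $d$ random undistinguished objects out of the large cluster, each to a random one of the other clusters. With $y=Nk/d\ge8$, the number of equally likely clusterings $X$ is
$$\binom{N-k'}d(k'-1)^d\ge\max(2,y/8)^d\ge y^{d/4}.$$

Give $X$ to the far nodes and $X_0$ to the rest, which form a fraction $\alpha<1/3$. The disagreement is at most $d$. Also $F(X)\le\alpha d$, and the triangle inequality gives
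$$F(C)\ge F(X)+(1-2\alpha)\delta(C,X).$$
So an acceptable $C$ lies within $\epsilon d$ of $X$, and any two values of $X$ for which $C$ is acceptable lie within $2\epsilon d$ of each other. By (1), there are at most $(ey/(2\epsilon))^{2\epsilon d}\le y^{d/8}$ such values when $\epsilon_0$ is small. Apply Lemma 10 with $K=\frac d8\log y$, which is at least 1 and is $\Omega(V(d))$.

**(b)** Take $\beta=8\epsilon$ and fix $d$ *special* objects. In both constructions below, all inputs agree on the other objects, so the disagreement is at most $d$.

*A bound of $\Omega(r(8\epsilon)d)$.* For a set $I$ of special objects, let $X_I$ be the clustering $\{I,\mathcal A\setminus I\}$, omitting an empty part. Then $\delta(X_I,X_{I'})=|I\triangle I'|$. Choose $f\ge4\epsilon m$ far nodes with $m-f$ even, and give them $X=X_I$ for a uniformly random $I$. Give $X_\emptyset$ to half of the other nodes, and the clustering for the full special set to the other half.

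Then $F(X)=(1-f/m)d/2$, and $F(C)\ge F(X)+(f/m)\delta(C,X)$ by the triangle inequality. So an acceptable $C$ lies within $d/8$ of $X$. The sets $I$ for which a fixed $C$ is acceptable therefore lie in a Hamming ball of radius $d/4$, which has probability at most $e^{-d/8}$. Apply Lemma 10 with $K=d/6$.

*The logarithmic factor.* Put $q=\min(k-1,\lfloor\sqrt d\rfloor)$ and $g=\lceil2/\epsilon\rceil$. If $q<8^{2g^2}$, then $\log\min(k,d)=O_\epsilon(1)$ and we are done. Otherwise, keep the nonspecial objects in a cluster of their own in every input. Let $\nu'$ denote $\nu$ restricted to the special objects.

Let $X$ label the special objects independently and uniformly from $[q]$. For every fixed $C$ and every $\gamma\in[g^{-2},1]$,
$$\Pr[\nu'(C,X)\ge\gamma d]\le(d+1)^q\,2^d\,q^{-\gamma d}\le8^dq^{-\gamma d}\le q^{-\gamma d/2}.\tag{4}$$
The first inequality is a union bound over the matching and the set of agreeing objects.

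By (4), there are fixed clusterings $X_1,\dots,X_g$ of this form with $\nu'(X_i,X_{i'})\le d/g^2$ for all $i\ne i'$. For any $C$, let $E_i$ be the set of special objects counted by a matching attaining $\nu'(C,X_i)$. The clusterings $X_i$ and $X_{i'}$ coincide on $E_i\cap E_{i'}$, so
$$\sum_i\nu'(C,X_i)\le d+\sum_{i<i'}|E_i\cap E_{i'}|\le2d.$$

Give $X$ to $f=\lceil8\epsilon m\rceil$ far nodes. Distribute $X_1,\dots,X_g$ as evenly as possible among the other nodes, so that each is held by at most $\epsilon m$ of them. With $\alpha=f/m\ge8\epsilon$, we obtain
$$F(X)\le(1-\alpha)d,\qquad F(C)\ge d-2\epsilon d-\alpha\,\nu'(C,X).$$
An acceptable $C$ thus has $\nu'(C,X)\ge d-3\epsilon d/\alpha\ge d/2$. By (4), Lemma 10 applies with $K=\frac d4\log q$. □

**Remark 2.** On large stars, chains, square grids and complete binary trees, the distance from the sink to the farthest node is $O(r(2/3))$, wherever the sink is placed. On these networks, Theorem 1 is optimal up to a factor depending only on $\epsilon$, throughout the range of Theorem 3.

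On an arbitrary network with $m\ge10/\epsilon$, take $d=\lfloor N/4\rfloor$. For $\epsilon\le\epsilon_0$ and $N\ge128$, the worst-case complexity of the problem in Theorem 1 then lies between
$$\Omega_\epsilon(r(8\epsilon)N\log k)\quad\text{and}\quad O_\epsilon(r(\epsilon/8)N\log k).$$

## 6. CONCLUSION

For fixed accuracy, a near-optimal consensus costs only a constant factor more than fetching one clustering at the average distance from the sink's own, across the radius that contains most of the network. This holds for every $k$ if the output may have $O(k/\epsilon^2)$ clusters.

Two questions remain. We do not know whether the $k^2$ term in Theorem 2 is necessary, or whether the factor $2^{\mathrm{poly}(1/\epsilon)}$ in Theorem 1 can be made polynomial. The latter improvement would be needed before the probes could be of practical use.

## APPENDIX

### A. PROOF OF LEMMA 6

Put $\gamma=n^{-1/2}$ and $\sigma=\gamma/n^2$. Start with prices $p_Q^0=0$. In round $i=0,\dots,T-1$, each left vertex $S$ picks a neighbor maximizing $w(S,Q)-p_Q^i$, provided that this value is positive. Ties are broken by vertex name; for clusters, the name is the least element. If $a_Q^i\le n$ vertices pick $Q$, set
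$$p_Q^{i+1}=\max\{0,\ p_Q^i+\sigma|Q|(a_Q^i-1)\}.$$
Let $\bar x(S,Q)$ be the fraction of rounds in which $S$ picks $Q$, and output $x=\bar x/(1+\gamma/2)$. By induction, the pick of $S$ in round $i$ depends only on the graph within distance $2i+1$ of $S$.

*Feasibility.* No vertex picks $Q$ when its price is at least $|Q|$. Hence its price never exceeds $|Q|(1+\sigma n)\le2|Q|$. Summing the updates gives
$$\frac1T\sum_i(a_Q^i-1)\le\frac2{\sigma T}=\frac\gamma2.$$
So $x$ is a fractional matching.

*Weight.* Compare the picks in round $i$ with an optimal matching. Since prices are nonnegative, the picked edges have total weight at least
$$\nu(w)+\sum_Qp_Q^i(a_Q^i-1).$$
The update rule gives
$$(p_Q^{i+1})^2\le(p_Q^i)^2+2\sigma|Q|\,p_Q^i(a_Q^i-1)+\sigma^2|Q|^2n^2.$$
Telescoping, we get $\frac1T\sum_ip_Q^i(a_Q^i-1)\ge-\gamma|Q|/2$. Thus $\langle\bar x,w\rangle\ge\nu(w)-\frac\gamma2\sum_Q|Q|$. Scaling from $\bar x$ to $x$ loses a further $\frac\gamma2\langle x,w\rangle\le\frac\gamma2\sum_Q|Q|$. □
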